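# Unconstrained Online Convex Optimization with Recurring Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner that knows no bound on the gradients, and wants regret nearly linear in the comparator norm, pays a worst-case penalty of $\exp(\Theta(\rho))$. Here $\rho$ is the largest factor by which a gradient exceeds all earlier ones. We determine how much of this penalty survives when the learner trains repeatedly on $n$ fixed convex losses. The answer is $\exp(\Theta(\min\{\rho,\sqrt{n\rho}\}))$, both for cyclic passes and for i.i.d. sampling. In particular, even a single fixed function forces the penalty $\exp(\Theta(\sqrt\rho))$. For cyclic passes and deterministic learners we find the exact constant in the exponent. One algorithm attains these bounds without knowing $n$ or $\rho$, and no bound on the linearized regret can do so. Recurrence also lowers the optimal polynomial penalty from $\|u\|^3$ to $n^{2/3}\|u\|^{5/3}$.

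## 1 Online Convex Optimization with Recurring Losses

In round $t$ of Online Convex Optimization (OCO), a learner picks a point $w_t$ in a real Hilbert space $W$. It is then told the value $\ell_t(w_t)$ of a convex loss and a subgradient $g_t=\nabla\ell_t(w_t)$, where $\nabla$ denotes a fixed choice of subgradient at each point. Its regret against $u\in W$ is
$$R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$
Two definitions describe the problems we study.

**Jump ratio:** Let $L_t=\max_{s\le t}\|g_s\|$ and $\rho_t=L_t/L_{t-1}$. The jump ratio up to time $T$ is $\max_{t\le T}\rho_t$. At times before the first nonzero subgradient, including $t=0$, we define $L_t$ to be the norm of that subgradient.

**Recurrent losses:** A sequence is *$n$-recurrent* if each $\ell_t$ with $t>n$ equals one of the $n$ preceding losses. It is *$n$-periodic* if $\ell_{t+n}=\ell_t$ for all $t$.

Cyclic passes over $n$ training examples are $n$-periodic, and passes with reshuffling are $2n$-recurrent. Full-batch optimization is the case $n=1$.

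We consider guarantees of the form
$$R_T(u)\le L_T\Big[\big(k\|u\|\log(1+T\|u\|)+C\big)\sqrt T+P\Big],\tag{1}$$
and call $P$ the *penalty*. Cutkosky and Boahen [1] discovered that such guarantees require a penalty $\exp(\rho^{1/2-\epsilon})$ at jump ratio $\rho$, and gave an algorithm with penalty $\exp(O(\rho^2))$. They later showed that the worst-case exponent has order $\rho/k^2$ [2]. One can instead give up near-linearity in $\|u\|$ and pay $L_T\|u\|^3$ [3, 4] or $\|u\|^2+L_T^2$ [5]. These alternatives also have matching lower bounds [4, 5].

More is possible under assumptions on the form of the losses. The penalty disappears for several supervised problems in which features are seen before predicting [6, 7]. For smooth losses there are gradient-variation bounds, with additive terms quadratic in $\|u\|$ [8]. Lower bounds are also known for the error of a single final output in stochastic optimization [9], which is a different criterion from regret.

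The conclusion of [1] expresses the hope that non-adversarial structure might remove the exponential penalty. Reuse of data is among the most common kinds of structure, and it excludes the hard sequences of [1, 2], which spring a new linear loss on the learner. So we ask: *how large is the penalty when the same losses keep coming back?*

The answer is given by one more definition.

**Effective jump:** For $\rho\ge1$ and $n\ge1$, let $J(\rho,n)$ be the unique positive solution of
$$J=\rho\,(1-e^{-n/J}).$$

This quantity increases with both arguments. The inequalities $\frac x{1+x}\le1-e^{-x}\le\min(1,x)$ give
$$J\le\min(\rho,\sqrt{n\rho}),\qquad J(J+n)\ge n\rho.\tag{2}$$
Hence $J\ge\frac12\min(\rho,\sqrt{n\rho})$ and $\rho\le J(J+1)$. Also $J\sim\sqrt{n\rho}$ as $\rho/n\to\infty$.

We prove that, for deterministic learners that do not know $\rho$, the optimal penalty on $n$-recurrent losses is
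$$\exp\left((1\pm\epsilon)\,\frac{J(\rho,n)}{2k^2}\right).$$
The lower bound (Section 2) shows that the penalty cannot be removed even when the loss never changes. The upper bound (Section 3) shows that the exponent $\rho$ of [2] can be improved whenever $n\ll\rho$. For one fixed function, the power $1/2$ that appeared in [1] is exactly right. Section 4 treats randomized learners with i.i.d. sampling, and then improves the cubic penalty of [3, 4].

## 2 Lower Bound with Recurring Losses

Fix $k,C>0$ and a deterministic learner on $W=\mathbb R$. Let $P(\rho,n)\in[1,\infty]$ be the least $P\ge1$ for which (1) holds for all $T$, all $u$, and all $n$-periodic sequences that produce jump ratio at most $\rho$ up to time $T$.

**Theorem 1.** *Let $\epsilon\in(0,1)$.*

*(a) There is $\tau_0=\tau_0(k,C,\epsilon)$ such that every deterministic learner satisfies*
$$\log P(\rho,n)\ge(1-\epsilon)\frac{J(\rho,n)}{4k^2}\qquad\text{whenever }J(\rho,n)\ge\tau_0.$$

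*(b) For every deterministic learner there are arbitrarily large $\tau$ such that*
$$\log P(\rho,n)\ge(1-\epsilon)\frac{J(\rho,n)}{2k^2}\qquad\text{whenever }J(\rho,n)=\tau.$$

Part (a) applies even to a learner designed for one pair $(\rho,n)$. Part (b) gives the sharp constant for a learner that must handle all $\rho$.

*Proof.* As in [1, 2], we test the learner on a constant gradient. We hide the large gradient inside a function that the learner has already queried, in the manner of a resisting oracle [10]. For $b>0$ let
$$f_b(w)=-w+(\rho+1)(w-b)_+.$$
Let $w_1,w_2,\dots$ be the learner's plays when every loss is $-w$. For $\lambda>0$, call $t$ a *$\lambda$-sprint* if $w_t>0$ and $w_s\le w_te^{-\lambda(t-s)}$ for all $s\le t$.

**The cost of moving quickly.** We claim that if $t$ is a $\lambda$-sprint and $\tau=J(\rho,n)\ge2+1/\lambda$, then
$$w_t\le\tau(\tau+1)\big(C\sqrt t+P(\rho,n)\big).\tag{3}$$

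Choose $b\in(w_te^{-\lambda n},w_t)$. Use the loss $f_b$ in rounds congruent to $t$ modulo $n$, and $-w$ in all other rounds. Every query of $f_b$ before round $t$ lies to the left of $b$, so the learner still plays $w_1,\dots,w_t$. Then $L_t=\rho$, the jump ratio is at most $\rho$, and
$$R_t(0)=(\rho+1)(w_t-b)-\sum_{s\le t}w_s.\tag{4}$$
The sum is at most $w_t/(1-e^{-\lambda})\le w_t(1+1/\lambda)$. Apply (1), let $b\downarrow w_te^{-\lambda n}$, and use $\lambda\ge1/\tau$:
$$\rho\big(C\sqrt t+P(\rho,n)\big)\ge w_t\big[\rho(1-e^{-n/\tau})-1-1/\lambda\big]=w_t\,[\tau-1-1/\lambda]\ge w_t.$$
Since $\rho\le\tau(\tau+1)$, this proves (3).

**The cost of moving slowly.** Fix $0<\beta<1/k$ and put $u=e^{\beta\sqrt T}$. For $T\ge T_0(k,\beta)$ we have $k\sqrt T\log(1+Tu)\le T-1$. On the constant sequence $R_T(u)=Tu-\sum_{t\le T}w_t$. So for every $(\rho,n)$, guarantee (1) gives
$$e^{\beta\sqrt T}\le\sum_{t\le T}w_t+C\sqrt T+P(\rho,n).\tag{5}$$

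**Part (a).** Put $\tau=J(\rho,n)$, $\lambda=1/(\tau-2)$ and $T=\lceil\tau^2/(4k^2)\rceil$. If some play up to time $T$ is positive, a maximizer of $w_te^{-\lambda t}$ over $t\le T$ is a $\lambda$-sprint. By (3), every play up to time $T$ is therefore at most $e^{\lambda T}\tau(\tau+1)(C\sqrt T+P(\rho,n))$. Now (5) with $\beta=(1-\epsilon/4)/k$ yields
$$\log P(\rho,n)\ge\beta\sqrt T-\lambda T-O(\log\tau)=\Big(1-\frac\epsilon2\Big)\frac\tau{4k^2}-O(\log\tau).$$
The implied constants depend only on $k$ and $C$, which proves (a).

**Part (b).** Suppose that for every large $\tau$ some pair with $J(\rho,n)=\tau$ has $\log P(\rho,n)<(1-\epsilon)\tau/(2k^2)$. Choose $\gamma>0$ with $(1-\epsilon)/k^2<\gamma^2<1/k^2$.

**Case 1: $w_te^{-\gamma\sqrt t}$ is bounded above.** Fix one pair with finite penalty and take $\beta\in(\gamma,1/k)$. Then (5) fails for large $T$.

**Case 2: $w_te^{-\gamma\sqrt t}$ is unbounded above.** There are infinitely many $t$ at which this quantity sets a new record and exceeds $1$. Since $\sqrt s\le\sqrt t-(t-s)/(2\sqrt t)$, each such $t$ is a $\lambda$-sprint with $\lambda=\gamma/(2\sqrt t)$. Applying (3) with $\tau=2+2\sqrt t/\gamma$ gives
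$$\gamma\sqrt t\le\frac{1-\epsilon}{\gamma k^2}\sqrt t+O(\log t),$$
which is false for large $t$. ∎

The corner of $f_b$ can be rounded off without changing any feedback, so the theorem also holds for infinitely differentiable losses.

Equation (4) explains the effective jump. A learner whose position grows by a factor $e$ every $\tau$ rounds has gained about $\tau w_t$ so far. A hidden corner can charge it only for ground covered in the last $n$ rounds, which costs about $\rho(1-e^{-n/\tau})w_t$. The two amounts balance at $\tau=J(\rho,n)$.

Linearization charges for the whole distance from the origin, and so loses this saving.

**Corollary 2.** *Replace $R_T(u)$ in (1) by $\sum_{t\le T}g_t(w_t-u)$. Then Theorem 1 holds for $n=1$ with $\rho$ in place of $J(\rho,1)$.*

*Proof.* The right side of (4) becomes $(\rho+1)w_t-\sum_{s\le t}w_s$, so (3) holds with $\tau=\rho$. The rest of the proof is unchanged. ∎

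An algorithm that matches Theorem 1 must therefore be analyzed on the true losses.

## 3 PacedFTRL

Our algorithm is Follow-the-Regularized-Leader (FTRL) with restarts after unusually large gradients, as in [1]. Its regularizer has two parts. One is of the kind standard in comparator-adaptive learning [11, 12]. The other sets the pace at which the iterates move outward. It plays a role similar to the growing constraints of [3], but it limits the iterates' speed as well as their size.

Fix $\delta\in(0,1/8]$ and put $B=\delta^{-2}$. A *clock* is a concave increasing bijection $a:[0,\infty)\to[0,\infty)$ such that $a(2x+1)-a(x)\ge B$ for all $x$. The learner will need at least $a(x)$ rounds to reach norm $x$. Define
$$a_t(x)=a(x)+5B\sqrt{t\log(1+x)},\qquad r=a^{-1},\qquad r_t=a_t^{-1},\qquad F(s)=\int_0^sr(v)\,dv.$$
We set $r$ and $r_t$ to zero at negative arguments.

> **Algorithm 1: PacedFTRL**
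>
> Initialize $\theta_0=0$. For $t=1,2,\dots$:
>
> 1. Play $w_t=r_t(\|\theta_{t-1}\|)\,\theta_{t-1}/\|\theta_{t-1}\|$, or $w_t=0$ if $\theta_{t-1}=0$.
> 2. Receive $g_t$ and update $L_t$. While all subgradients have been zero, keep $\theta_t=0$.
> 3. If $\|g_t\|>BL_{t-1}$, set $\theta_t=0$. We call such a round a *reset*.
> 4. Otherwise set $\theta_t=(L_{t-1}\theta_{t-1}-g_t)/L_t$.

Each round needs a constant number of vector operations and the solution of one monotone scalar equation. The algorithm is scale-free and never tries to recognize a loss it has seen before.

Recurrence enters only the analysis. Call $j\le t$ an *anchor* for round $t$ if $w_j=0$ or $\|\nabla\ell_t(w_j)\|\le BL_{t-1}$. The *age* $n_t$ is the least integer $m\ge1$ for which there is an anchor $j\ge t-m$. It exists because $w_1=0$. On an $n$-recurrent sequence, $n_t\le n$ for all $t$.

**Theorem 3.** *For every $k>0$ and $\epsilon\in(0,1)$ there are $\delta$, a clock, and $C=C(k,\epsilon)$ such that, on every sequence of convex losses and for all $T$ and $u$, PacedFTRL satisfies*
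$$R_T(u)\le L_T\left[\big(k\|u\|\log(1+\|u\|)+C\big)\sqrt T+C\exp\left(\frac{1+\epsilon}{2k^2}\max_{t\le T}J(\rho_t,n_t)\right)\right].$$
*The bound also holds with $k\|u\|\log(1+\|u\|)\sqrt T$ replaced by*
$$C\|u\|\sqrt{T\log(1+\|u\|)}+k^2\|u\|\log^2(1+\|u\|).$$

On $n$-recurrent losses with jump ratio $\rho$, the maximum is at most $J(\rho,n)$, which matches Theorem 1(b). On arbitrary losses it is at most $\rho$, so the exponent keeps the optimal worst-case order of [2]. Exact recurrence is not required: the age is $1$ whenever $\nabla\ell_t(w_{t-1})$ is within $(B-1)L_{t-1}$ of $g_{t-1}$.

We derive the theorem from a bound for general clocks, which is proved in the appendix.

**Lemma 4.** *For any clock, define*
$$A=\min\big(T,a_T(\|u\|)\big),\qquad K=\sup_{s\ge0}\,[Br(s)-\delta F(s)],$$
$$\Gamma=\|u\|\big((1+2\delta)A+2\big)+2B\sqrt T+K,$$
$$\Pi(\rho,n)=\sup_{0\le s\le T}\left[r(s)-r(s-n)-\frac{1-2\delta}\rho F(s)\right].$$
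*Then PacedFTRL satisfies $R_T(u)\le L_T\big[\Gamma+2\max_{t\le T}\Pi(\rho_t,n_t)\big]$.*

The quantity $\Pi$ mirrors (4). It is the ground covered in $n$ rounds, less the accumulated gain divided by $\rho$.

*Proof of Theorem 3.* Take $\delta=\epsilon/13$, $\kappa=k^2/(1+5\delta)$, and
$$a(x)=\kappa y^2+2(\kappa+B)y,\qquad y=\log(1+x).$$
The derivative $a'(x)=2(\kappa y+\kappa+B)e^{-y}$ is decreasing, and $a(2x+1)-a(x)\ge2B\log2>B$. So $a$ is a clock. For $s=a(x)$,
$$F(s)=\int_0^xv\,a'(v)\,dv\ge2\kappa\int_0^y(e^v-1)(v+1)\,dv=2\kappa\big(ye^y-y-y^2/2\big).$$
Thus $K<\infty$. Moreover, there is $y_1=y_1(\delta)$ such that $F(s)\ge2(1-\delta)\kappa ye^y$ and $e^{-\delta y}\le\delta$ for all $y\ge y_1$.

To bound $\Pi(\rho,n)$, put $\tau=J(\rho,n)$ and suppose that
$$y\ge\max\left(y_1,\frac\tau{2\kappa(1-4\delta)}\right).$$
Write $r(s-n)=e^{y-d}-1$ with $0\le d\le y$, and let $d'=\min(d,\delta y)$. Then
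$$n\ge a(x)-a(r(s-n))\ge\kappa d(2y-d)\ge\kappa d'(2-\delta)y\ge d'\tau.$$
Consequently $\tau/\rho=1-e^{-n/\tau}\ge1-e^{-d'}\ge(1-\delta)(1-e^{-d})$. It follows that
$$r(s)-r(s-n)=e^y(1-e^{-d})\le\frac{\tau e^y}{(1-\delta)\rho}\le\frac{1-4\delta}{(1-\delta)^2}\frac{F(s)}\rho\le(1-2\delta)\frac{F(s)}\rho.$$
So these values of $y$ contribute nothing positive to $\Pi$. Any smaller $y$ contributes at most $r(s)\le e^y$. Since $(1+5\delta)/(1-4\delta)\le1+\epsilon$, we obtain
$$\Pi(\rho,n)\le e^{y_1}\exp\left(\frac{1+\epsilon}{2k^2}J(\rho,n)\right).\tag{6}$$

It remains to bound $\Gamma$. Now let $y=\log(1+\|u\|)$. We have
$$A\le\sqrt{T\,a(\|u\|)}+5B\sqrt{Ty}\qquad\text{and}\qquad A\le a(\|u\|)+5B\sqrt{Ty}.$$
Because $(1+2\delta)^2\kappa<k^2$, there is $y_2=y_2(k,\epsilon)$ such that for $y\ge y_2$,
$$(1+2\delta)A+2\le\min\big(ky\sqrt T,\ k^2y^2+10B\sqrt{Ty}\big).$$
For $y<y_2$ we have $\Gamma=O(\sqrt T)$. Both forms of the theorem now follow from Lemma 4. ∎

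## 4 Two Further Settings

### 4.1 Sampling with Replacement

Suppose each $\ell_t$ is drawn independently and uniformly from a list of $n$ convex functions, with repeats allowed in the list. The learner may be randomized, and we assume that its losses are integrable. Let $\bar P(\rho,n)$ be the least $P\ge1$ such that, for every list and all $T$, $u$ and $G$,
$$\mathbb E R_T(u)\le G\Big[\big(k\|u\|\log(1+T\|u\|)+C\big)\sqrt T+P\Big]\tag{7}$$
whenever $L_T\le G$ and $\max_{t\le T}\rho_t\le\rho$ almost surely.

**Theorem 5.** *Put $\tau=\min(\rho,\sqrt{n\rho})$.*

*(a) If $\tau\ge\tau_0(k,C)$, every randomized learner on $\mathbb R$ has $\log\bar P(\rho,n)\ge\tau/(5000k^2)$.*

*(b) For every $k>0$ and $\epsilon\in(0,1)$ there are $C$ and an instance of PacedFTRL with $\bar P(\rho,n)\le C\exp\big((1+\epsilon)\tau/(2k^2)\big)$ for all $\rho$ and $n$.*

The proof is in Appendix C. Taking $n=1$ shows that randomization does not remove the penalty in expectation on a fixed function. Taking $n\ge\rho$ shows that i.i.d. losses already force the adversarial order $\exp(\Theta(\rho/k^2))$.

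### 4.2 Bounds without the Jump Ratio

A learner can avoid all dependence on $\rho$ by accepting an additive $L_T\|u\|^3$. Among bounds linear in $L_T$ with $\tilde O(\sqrt T)$ growth, the power $3$ is optimal for general losses [3, 4]. For recurring losses the right power is $5/3$.

**Theorem 6.** *(a) Given $n$, PacedFTRL can be tuned so that on all $n$-recurrent sequences, with a universal implied constant,*
$$R_T(u)=O\Big(L_T\Big[\|u\|\sqrt{T\log(1+\|u\|)}+\sqrt T+n^{2/3}\|u\|^{5/3}\Big]\Big).$$

*(b) Suppose a deterministic learner on $\mathbb R$ has $R_T(0)\le CL_T\sqrt T$ for all $T$ on all $n$-periodic sequences. Let $T$ be any multiple of $n$ and let $u=2CT^{3/2}/n$. Then on the constant loss $-w$,*
$$R_T(u)\ge\tfrac12Tu=\tfrac12(2C)^{-2/3}\,n^{2/3}u^{5/3}.$$

In (b), a term $u\sqrt T\,\mathrm{polylog}(Tu)$ is $o(Tu)$ as $T\to\infty$. So neither the power $5/3$ nor the factor $n^{2/3}$ in (a) can be lowered.

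*Proof.* (a) Take $\delta=1/8$ and $a(x)=3B(nx)^{2/3}$. This is a clock, since
$$a(2x+1)-a(x)\ge(1-2^{-2/3})\,a(2x+1)>B.$$
Here $r(s)=(s/(3B))^{3/2}/n$ and $F(s)=\frac25sr(s)$. Thus $K=O(1)$, and $\Pi(\rho,m)\le nr'(T)\le\sqrt T$ for all $\rho$ and all $m\le n$. Apply Lemma 4 together with $\|u\|\le1+\|u\|^{5/3}$.

(b) Let $w_t$ be the plays on the constant loss. Put $m_t=\max(0,w_1,\dots,w_t)$, with $m_t=0$ for $t\le0$. If $w_t>m_{t-n}$, then (4) holds for every $b\in(m_{t-n},w_t)$. Divide it by $\rho$, let $\rho\to\infty$, and then let $b\downarrow m_{t-n}$. This gives $w_t\le m_{t-n}+C\sqrt t$. Hence $m_T\le(T/n)C\sqrt T=u/2$, and so $R_T(u)\ge Tu/2$. ∎

## 5 Conclusions

When losses recur within $n$ rounds, the jump ratio $\rho$ in the exponential penalty is replaced by the solution of $J=\rho(1-e^{-n/J})$. This takes a square root of the exponent for a fixed function and gives no asymptotic gain once $n\gg\rho$. A single algorithm obtains the gain without being told that the losses recur.

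The sharp constant in our lower bound is proved only for deterministic learners, and the two constants in Theorem 5 remain far apart. We have not optimized the constants outside the exponent or tested PacedFTRL empirically. Finally, the lower bounds rely on the learner seeing each loss only near the point it plays. It would be useful to know the weakest additional access to the losses that removes the penalty.

## A The FTRL Potential

We use the usual duality between regularizers and potentials [11]. Define
$$\psi_t(x)=\int_0^xa_t(v)\,dv,\qquad\Phi_t(\theta)=\int_0^{\|\theta\|}r_t(v)\,dv.$$
Then $\Phi_t$ is the convex conjugate of $\psi_t(\|\cdot\|)$, and $w_t=\nabla\Phi_t(\theta_{t-1})$. Each $r_t$ is convex with $r_t(0)=0$, so $r_t(s)/s$ is nondecreasing. Both $r_t$ and $\Phi_t$ are nonincreasing in $t$.

Let $\theta,\theta'$ have positive norms $\sigma,\sigma'$, and put $x=r_t(\sigma)$ and $x'=r_t(\sigma')$. The law of cosines gives
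$$\|\nabla\Phi_t(\theta)-\nabla\Phi_t(\theta')\|^2=(x-x')^2+\frac{xx'}{\sigma\sigma'}\Big(\|\theta-\theta'\|^2-(\sigma-\sigma')^2\Big).\tag{8}$$

**Lemma 7.** *If $t\ge1$, $\|z\|\le B$ and $w=\nabla\Phi_t(\theta)$, then*
$$\Phi_t(\theta+z)\le\Phi_{t-1}(\theta)+w\cdot z+B/\sqrt t.$$

*Proof.* Let $x=\|w\|$ and $h(v)=\sqrt{\log(1+v)}$. We have $\Phi_t(\theta)=\theta\cdot w-\psi_t(x)$ and $\Phi_{t-1}(\theta)\ge\theta\cdot w-\psi_{t-1}(x)$. Since $h$ is concave,
$$\Phi_{t-1}(\theta)-\Phi_t(\theta)\ge5B(\sqrt t-\sqrt{t-1})\int_0^xh(v)\,dv\ge\frac B{\sqrt t}\cdot\frac54\,xh(x).\tag{9}$$

The clock condition gives $\|\theta\|+B\le a_t(2x+1)$. On $[0,a_t(2x+1)]$, the function $r_t$ is Lipschitz with constant $H=1/(5B\sqrt t\,h'(2x+1))$. By (8), $\nabla\Phi_t$ is $H$-Lipschitz on the ball of radius $\|\theta\|+B$. Therefore
$$\Phi_t(\theta+z)-\Phi_t(\theta)-w\cdot z\le\frac{HB^2}2=\frac B{\sqrt t}\cdot\frac25(1+x)\sqrt{\log(2+2x)}.$$

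**Case 1: $x\le1$.** The right side is at most $B/\sqrt t$, because $\frac45\sqrt{\log4}<1$.

**Case 2: $x>1$.** Now $1+x\le2x$ and $\log(2+2x)\le2\log(1+x)$. Since $4\sqrt2/5<5/4$, the right side is at most the decrease in (9). ∎

## B Proof of Lemma 4

Write $s_t=a(\|w_t\|)$. Since $\|\theta_t\|\le\|\theta_{t-1}\|+1$, we have $s_t\le\|\theta_{t-1}\|\le t-1$.

### B.1 Distance to an earlier iterate

The next lemma shows that, in any dimension, the iterates leave the segment between the origin and an earlier iterate no faster than they would by moving straight outward.

**Lemma 8.** *Let $1\le j\le t$ and $m=t-j$. There is $\beta\in[0,L_{j-1}/L_{t-1}]$ such that*
$$\beta\|w_j\|\le\|w_t\|\qquad\text{and}\qquad\|w_t-\beta w_j\|\le r(s_t)-r(s_t-m).$$

*Proof.* Put $\theta=\theta_{t-1}$, $\sigma=\|\theta\|$, $x=r_t(\sigma)=\|w_t\|$ and $x''=r_t(\sigma-m)$. We have $a(x)-a(x'')\le a_t(x)-a_t(x'')\le m$, so $x''\ge r(s_t-m)$. It thus suffices to bound the distance by $x-x''$. If $m\ge\sigma$, take $\beta=0$. Assume from now on that $m<\sigma$.

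Unrolling the updates gives $\|\theta-\alpha\theta_{j-1}\|\le m$ for some $\alpha\in[0,L_{j-1}/L_{t-1}]$. Project $\alpha\theta_{j-1}$ onto the ball of radius $\sigma$ about the origin. The result is $\theta'=\alpha'\theta_{j-1}$, where $0\le\alpha'\le\alpha$ and $\|\theta-\theta'\|\le m$. Its norm is $\sigma'=\sigma-d>0$ for some $d\in[0,m]$.

Put $x'=r_t(\sigma')$. Then $x'\le x$ and $x'\le\alpha'r_j(\|\theta_{j-1}\|)=\alpha'\|w_j\|$. So $\nabla\Phi_t(\theta')=\beta w_j$ for some $\beta\in[0,\alpha']$, and $\beta\|w_j\|\le\|w_t\|$.

Monotonicity of $r_t(s)/s$ gives
$$x'-x''\ge\frac{x'(m-d)}{\sigma'},\qquad x-x'\ge\frac{xd}\sigma,\qquad x-x''\ge\frac{xm}\sigma.$$
Hence
$$(x-x'')^2-(x-x')^2=(x'-x'')(2x-x'-x'')\ge\frac{xx'}{\sigma\sigma'}(m^2-d^2).$$
Comparing with (8) shows that $\|w_t-\beta w_j\|\le x-x''$. ∎

### B.2 The cost of a reset

This is the only step that uses more of a loss than its linearization at $w_t$.

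**Lemma 9.** *Let $t$ be a reset with anchor $j$. Suppose $\beta\in[0,1]$ and $\beta\|w_j\|\le\|w_t\|$, and put $D_t=\|w_t-\beta w_j\|$. Then*
$$\ell_t(w_t)-\ell_t(u)\le L_tD_t+BL_{t-1}\|w_t\|+L_t\|u\|.$$

*Proof.* If $w_j=0$, use the subgradient inequality at $w_t$. Otherwise let $v=\beta w_j+(1-\beta)u$. The subgradient at $w_t$ gives
$$\ell_t(w_t)-\ell_t(v)\le L_tD_t+(1-\beta)L_t\|u\|.$$
Convexity and the subgradient at $w_j$ give
$$\ell_t(v)-\ell_t(u)\le\beta\big(\ell_t(w_j)-\ell_t(u)\big)\le\beta BL_{t-1}(\|w_j\|+\|u\|).$$
Add these inequalities and use $BL_{t-1}\le L_t$. ∎

*Proof of Lemma 4.* Let $\mathcal R$ be the set of resets up to time $T$, and define
$$Q_t=L_t\big(\theta_t\cdot u-\Phi_t(\theta_t)\big).$$
If $t\notin\mathcal R$, convexity and $\Phi_t(0)=0$ give $L_t\Phi_t(\theta_t)\le L_{t-1}\Phi_t(\theta_{t-1}-g_t/L_{t-1})$. Lemma 7 then yields
$$\ell_t(w_t)-\ell_t(u)\le g_t\cdot(w_t-u)\le Q_t-Q_{t-1}+BL_T/\sqrt t.$$
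We have $Q_t=0$ for $t=0$ and for $t\in\mathcal R$. Summing over rounds,
$$R_T(u)\le Q_T+2BL_T\sqrt T+\sum_{t\in\mathcal R}\big[\ell_t(w_t)-\ell_t(u)+Q_{t-1}\big].$$
Fenchel's inequality and $\|\theta_T\|\le T$ give $Q_T\le L_T\|u\|A$.

Now fix $t\in\mathcal R$ and let $x=\|w_t\|$. By Fenchel's inequality and concavity of $a_t$,
$$\theta_{t-1}\cdot u-\delta\Phi_t(\theta_{t-1})\le\delta\psi_t(\|u\|/\delta)\le\|u\|\,a_T(\|u\|)/\delta.$$
The left side is also at most $T\|u\|$, so it is at most $\|u\|A/\delta$. Moreover,
$$\Phi_{t-1}(\theta_{t-1})\ge\Phi_t(\theta_{t-1})=\int_0^x\big(a_t(x)-a_t(v)\big)dv\ge\int_0^x\big(a(x)-a(v)\big)dv=F(s_t).$$
Since $L_{t-1}\le\delta^2L_t$, these bounds give
$$Q_{t-1}\le\delta L_t\|u\|A-(1-\delta)L_{t-1}F(s_t).$$

Add the bound of Lemma 9 and use $B\|w_t\|-\delta F(s_t)\le K$. The scale grows by a factor of more than $B$ at each reset, so $\sum_{\mathcal R}L_t\le2L_T$ and $\sum_{\mathcal R}L_{t-1}\le L_T$. For any choice of anchors and coefficients permitted by Lemma 9, we conclude that
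$$R_T(u)\le L_T\Gamma+\sum_{t\in\mathcal R}\big[L_tD_t-(1-2\delta)L_{t-1}F(s_t)\big].\tag{10}$$

Finally, choose an anchor $j\ge t-n_t$ and take $\beta$ from Lemma 8. Then $D_t\le r(s_t)-r(s_t-n_t)$, so each summand is at most $L_t\Pi(\rho_t,n_t)$. Since $\Pi\ge0$, the lemma follows. ∎

## C Proof of Theorem 5

### C.1 Lower bound

Against a randomized learner the corner must be placed in advance, so we average over its location. Write $P=\bar P(\rho,n)$ and assume it is finite. For large $\tau$ we have $16\le\rho\le\tau^2$. Set
$$T=\Big\lceil\Big(\frac\tau{272k}\Big)^2\Big\rceil,\qquad p=\frac{\lceil16n/\rho\rceil}n,\qquad c=p(\rho+1)-1,\qquad M=\rho(C\sqrt T+P).$$
Then $p\le1$, $c\ge p\rho/2\ge8$, and $p/\rho\le16/\rho^2+1/(n\rho)\le17/\tau^2$.

For $b\ge1$, consider the list whose first $pn$ entries are $f_b$ and whose other entries are $-w$. Take $\nabla f_b(b)=-1$. Guarantee (7) applies with $G=\rho$, and the mean loss is
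$$\bar f_b(w)=-\min(w,b)+c(w-b)_+.$$

Couple all runs by using the same random indices and the same internal randomness. Let $w_t^b$ be the plays on this list, and let $w_t$ be the plays when every entry is $-w$. Let $I_t$ indicate that one of the first $pn$ indices is drawn in round $t$. Define $Z_0=1$ and
$$Y_t=\sqrt{\max(Z_{t-1}^2,w_t)},\qquad X_t=Y_t-Z_{t-1},\qquad Z_t=Z_{t-1}+I_tX_t.$$
Thus $Z_t^2$ is the maximum of $1$ and the plays $w_s$ with $s\le t$ and $I_s=1$.

If $Z_{t-1}^2\le b$, the corner has not been detected and $w_t^b=w_t$. Otherwise we use $\bar f_b\ge-b$. In both cases
$$\bar f_b(w_t^b)\ge-\min(Y_t^2,b)+c\,(Y_t^2-b)_+\,\mathbf 1\{Z_{t-1}^2\le b\}.$$
For every $N\le T$, guarantee (7) at $u=0$ gives $\sum_{t\le N}\mathbb E\bar f_b(w_t^b)\le M$. Substitute the last display and integrate against $b^{-3/2}\,db$ on $[1,\infty)$. This measure has mass $2$, and for $Y\ge Z\ge1$,
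$$\int_1^\infty\min(Y^2,b)\,b^{-3/2}\,db\le4Y,\qquad\int_{Z^2}^{Y^2}(Y^2-b)\,b^{-3/2}\,db=\frac{2(Y-Z)^2}Z.$$
With $S_N=\sum_{t\le N}\mathbb EY_t$, we obtain
$$c\sum_{t\le N}\mathbb E\frac{X_t^2}{Z_{t-1}}\le2S_N+M.$$

Put $U_N=S_N+M$, $V_N=\sum_{t\le N}\mathbb EX_t$ and $\eta=\sqrt{2/c}\le1/2$. Since $Z_{t-1}\le Y_t$, the Cauchy–Schwarz inequality gives $V_N^2\le S_N(2S_N+M)/c$. Hence $V_N\le\eta U_N$.

The variable $X_t$ is determined before the draw in round $t$, so $\mathbb EZ_t=1+pV_t$. Therefore $S_N=N+p\sum_{t<N}V_t+V_N$, which implies
$$U_N\le2(T+M)+2p\eta\sum_{t=1}^{N-1}U_t.$$
As $2p\eta\le4\sqrt{p/\rho}\le17/\tau$, induction on $N$ yields
$$S_T\le2(T+M)\,e^{17T/\tau}.\tag{11}$$

Next let $u=e^{\sqrt T/(4k)}$. If $P\ge u$ we are done, so assume $P<u$. Consider the list in which every entry is $|w-u|-u$, with subgradients $\pm1$. Its regret against $u$ is nonnegative. On the event $\mathcal E=\{\max_{t\le T}w_t\le u/2\}$, the run agrees with the run on $-w$ and has regret at least $Tu/2$. By (7) with $G=1$,
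$$\Pr(\mathcal E)\,Tu/2\le(1/4+o(1))\,Tu.$$
For large $\tau$ this gives $\Pr(\mathcal E)\le2/3$, and so $S_T\ge\frac13\sqrt{u/2}$. Comparing with (11),
$$\log P\ge\frac{\sqrt T}{8k}-\frac{17T}\tau-O(\log\tau)=\frac\tau{4352k^2}-O(\log\tau).$$
This proves part (a). ∎

### C.2 Upper bound

Use the algorithm of Theorem 3 with $\epsilon/2$ in place of $\epsilon$. If $\rho\le n$, that theorem and $J\le\rho$ already give the result. Assume $\rho>n$, so that $\tau=\sqrt{n\rho}$.

Call round $i$ *exposed* if $w_i\ne0$ and some function $f$ in the list has $\|\nabla f(w_i)\|>BL_{i-1}$. This event is determined before the draw in round $i$. An exposed round is a reset with conditional probability at least $1/n$.

For a reset $t$, let $j\le t$ be the latest round that is not exposed. It exists because $w_1=0$, and it is an anchor for $t$. The intervals $(j,t]$ of different resets are disjoint, because the play after a reset is $0$.

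Put $d_i=r(s_i)-r(s_i-1)$. For each $i\in(j,t]$, Lemma 8 supplies $\beta_i\in[0,L_{i-2}/L_{i-1}]$ with $\beta_i\|w_{i-1}\|\le\|w_i\|$ and $\|w_i-\beta_iw_{i-1}\|\le d_i$. Their product $\beta$ is permitted in Lemma 9. Telescoping gives
$$L_t\|w_t-\beta w_j\|\le L_t\sum_{i=j+1}^t\frac{L_{i-1}}{L_{t-1}}\,d_i\le\rho\sum_{i=j+1}^tL_{i-1}d_i.$$
On an exposed round, $L_{i-1}d_i$ is also determined before the draw. Thus
$$\mathbb E\sum_{t\in\mathcal R}L_tD_t\le\rho\,\mathbb E\sum_{\substack{i\le T\\ i\text{ exposed}}}L_{i-1}d_i\le n\rho\,\mathbb E\sum_{t\in\mathcal R}L_{t-1}d_t.$$
All these variables are bounded, since $L_T\le G$ and $s_t\le T$. Taking expectations in (10),
$$\mathbb ER_T(u)\le G\Gamma+\mathbb E\sum_{t\in\mathcal R}L_{t-1}\big[n\rho\,d_t-(1-2\delta)F(s_t)\big]\le G\big[\Gamma+n\rho\,\Pi(n\rho,1)\big].$$
By (2) and (6),
$$n\rho\,\Pi(n\rho,1)\le\tau^2e^{y_1}\exp\left(\frac{(1+\epsilon/2)\tau}{2k^2}\right)\le C\exp\left(\frac{(1+\epsilon)\tau}{2k^2}\right)$$
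for a suitable $C=C(k,\epsilon)$. The term $\Gamma$ was bounded in the proof of Theorem 3, which completes part (b). ∎
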